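# Convergence Criteria and Rates for Sample Approximations of Bilevel Stochastic Programs with a Linear Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel stochastic programs with a linear lower level, a compact set of leader's strategies, and a probabilistic or quantile criterion. When the optimistic loss is a normal integrand, we give a necessary and sufficient condition for the sample optimal quantile to converge in probability, and we weaken the known condition for almost sure convergence. The weakened condition, which involves mixed strategies, is also necessary in two classes of problems. In the first, the strategy set is convex, the strategy enters only the follower's costs and right-hand sides and does so affinely, the follower's solution sets are bounded, and the leader's loss is lower semicontinuous and quasiconvex. In the second, the data are polynomial. For the first class, where uniform convergence can fail, we prove a limit theorem and an exact law of the iterated logarithm for the optimal probability. For this class we also find a sufficient sample size for both criteria. It is optimal up to a constant when the follower has at least four variables and four constraints and the risk and error parameters are small.

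**Keywords:** Bilevel programming · Sample approximation · Quantile criterion · Mixed strategy · Law of the iterated logarithm · Sample size

## 1 Introduction

In a bilevel stochastic problem, a leader fixes a strategy, random parameters are revealed, and a follower responds optimally. A leader concerned with reliability maximizes the probability of an acceptable loss or minimizes a quantile of the loss. If the distribution is unknown, it is replaced by the empirical one.

Ivanov and Ignatov [1], building on [2,3], proved that these approximations converge almost surely (a.s.) when the loss is a normal integrand. For the quantile criterion they require a regularity condition, similar to that of [4], which they single out as the main obstacle to applications. Their theorems give no rate. They leave open the sample size for infinite strategy sets and for the quantile criterion. Without optimization, a sample quantile is known to oscillate when regularity fails [5].

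Limit laws for sample optimal values are usually derived from functional limit theorems, as in [6,7], and so are the laws of the iterated logarithm in [8]. Sample sizes are known for finite strategy sets [9]. For convex problems they follow from bounds on discarded scenarios [10]; see [11] for recent work. For linear and piecewise polynomial data they follow from pseudo-dimension bounds [12,13]. A bilevel problem with a general convex leader's loss need not be convex, and its empirical probabilities need not converge uniformly.

In this paper, the convergence theorems of [1] are strengthened in three ways.

- Theorem 3 weakens the regularity condition and characterizes convergence in probability for every normal integrand. Theorem 4 finds the exact upper limit of the sample optimal quantile under condition (A) or (B) of Sect. 2.
- Under (A), Theorem 5 gives the exact a.s. rate and the limit distribution for the probabilistic criterion.
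- Under (A), Theorem 1 answers the sample size question. Theorem 2 gives a matching lower bound in the range stated there.

Example 3 shows that Theorems 1, 4 and 5 fail under the hypotheses of [1] alone.

## 2 Statement

Let $X$ be a random vector with a complete distribution $(\mathcal X,\mathcal F,\mathbf P)$, and let $U\subset\mathbb R^r$ be nonempty and compact. The follower's solution set and the optimistic loss are
$$\mathcal Y^*(u,x):=\operatorname*{Arg\,min}_{y\in\mathbb R^s}\{c(u,x)^\top y\mid A(u,x)y\ge b(u,x),\ y\ge0\},\qquad \Phi(u,x):=\inf_{y\in\mathcal Y^*(u,x)}\Psi(u,y,x).$$
Here $A$ is a $k\times s$ matrix, $\Psi$ takes values in $\mathbb R^*=[-\infty,+\infty]$, and $\inf\emptyset=+\infty$. Put $K:=\binom{k+s}{k}$.

A point $w=(\varphi,u)\in W:=\mathbb R^*\times U$ *succeeds* on the set $S(w):=\{x\mid\Phi(u,x)\le\varphi\}$ and *fails* elsewhere. For $\alpha\in(0,1]$, let
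$$P_\varphi(u):=\mathbf P(S(\varphi,u)),\qquad \varphi_\alpha(u):=\min\{\varphi\in\mathbb R^*\mid P_\varphi(u)\ge\alpha\}.$$
We consider the problems
$$\alpha^*(\varphi):=\max_{u\in U}P_\varphi(u),\qquad \varphi^*(\alpha):=\min_{u\in U}\varphi_\alpha(u),$$
with solution sets $U^*$ and $V^*$. Fixed arguments are omitted.

Let $X^1,X^2,\dots$ be independent copies of $X$ on a complete space with measure $\mathbf P'$. Replacing $\mathbf P$ by the empirical measure $\mathbf P_N$ defines $P^{(N)}_\varphi$, the optimal values $\alpha_N(\varphi)$ and $\varphi_N$, and the solution sets $U^{(N)}$ and $V^{(N)}$. Write $\prec$ for the lexicographic order. Let $u_N$ and $v_N$ be the least elements of $U^{(N)}$ and $V^{(N)}$.

The function $\Phi$ is a *normal integrand* if it is jointly measurable and lower semicontinuous (lsc) in $u$. Then $P_\varphi(u)$ is upper semicontinuous on $W$ by Fatou's lemma. Hence all these optima are attained, and
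$$\varphi_N\le\varphi\iff\alpha_N(\varphi)\ge\alpha,\qquad \varphi^*\le\varphi\iff\alpha^*(\varphi)\ge\alpha.\tag{1}$$
Put $D(S,T):=\sup_{u\in S}\operatorname{dist}(u,T)$. By [1, Theorem 4], every normal integrand satisfies
$$\alpha_N\to\alpha^*,\qquad D(U^{(N)},U^*)\to0\quad\text{a.s.}\tag{2}$$
By [1, Theorem 5], $\varphi_N\to\varphi^*$ a.s. if, in addition, $\Phi>-\infty$ and the regularity condition $\varphi^+=\varphi^*$ holds, where
$$\varphi^+:=\inf\{\varphi\mid\alpha^*(\varphi)>\alpha\}.$$

We distinguish two classes of problems.

**(A)** The set $U$ is convex, $A$ does not depend on $u$, the vectors $b,c$ are affine in $u$, and $A,b,c$ are measurable in $x$. Each set $\mathcal Y^*(u,x)$ is bounded, possibly empty. The function $\Psi$ is jointly measurable, and it is lsc and quasiconvex in $(u,y)$.

**(B)** The function $\Phi$ is a normal integrand. The entries of $A,b,c$ are polynomials in $u$, and $\Psi$ is a polynomial in $(u,y)$. The degrees are bounded and the coefficients are measurable in $x$.

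Class (A) contains the production model of [1, Example 2] with any lsc convex purchase cost. It requires no uniform bound on the follower's primal or dual solutions.

## 3 Properties of the Loss Function

Given finitely many affine functions, a *cell* is a nonempty set consisting of all points of $U$ at which they have prescribed signs ($-$, $0$ or $+$).

**Lemma 1.** *Let (A) hold. Then $\Phi$ is a normal integrand. For each $x$ there are at most $K^2$ affine functions with the following property. Each of their cells $C$ has an lsc quasiconvex majorant $f\ge\Phi(\cdot,x)$ on $U$ that equals $\Phi(\cdot,x)$ on $C$.*

*Proof.* Fix $x$ and write all $k+s$ constraints as $\bar Ay\ge\bar b(u)$. As in [12], we enumerate bases, that is, sets $B$ of $s$ linearly independent rows. For each basis take the $k$ nonbasic slacks of $\bar A_B^{-1}\bar b_B(u)$ and the $s$ multipliers $\bar A_B^{-\top}c(u)$. This gives at most $(k+s)K\le K^2$ affine functions.

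If no basis is both primal and dual feasible on $C$, then $\mathcal Y^*=\emptyset$ on $C$, and we take $f\equiv+\infty$. Otherwise fix such a basis, let $I_0$ be its rows with positive multipliers on $C$, and put
$$\Gamma_C:=\{(u,y)\mid u\in\operatorname{cl}C,\ \bar Ay\ge\bar b(u)\text{ with equality in the rows }I_0\}.$$
By complementary slackness, the section of $\Gamma_C$ at $u$ lies in $\mathcal Y^*(u,x)$, and equals it for $u\in C$. The set $\Gamma_C$ is closed and convex. It has no recession direction, because $U$ and its sections are bounded. So it is compact. Let $f(u)$ be the minimum of $\Psi$ over the section at $u$. The sublevel sets of $f$ below $+\infty$ are projections of compact convex sets, so $f$ is as required.

Thus $\Phi(\cdot,x)$ is the minimum of finitely many lsc functions. The graph of $\mathcal Y^*(\cdot,x)$ is the finite union of the sets $\Gamma_C$, so it is closed. The relation $y\in\mathcal Y^*(u,x)$ is semialgebraic in $u$, $y$ and the coefficients, so it is jointly measurable. Therefore $\Phi$ is an lsc inf-projection of a normal integrand, and it is normal by [14, Proposition 14.47]. Lemma 1 is proved.

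Fix a list $\xi_1,\dots,\xi_M\in\mathcal X$ and $\eta\in(0,1]$. Let $Z_\eta(w)$ consist of the points $z\preceq w$ such that $S(w)\setminus S(z)$ contains at most $\eta M$ entries of the list. If $\eta M\le8r$, we require that it contain none.

The next lemma constructs a random cover in the spirit of [15], using the sampling identity of Gärtner and Welzl [16].

**Lemma 2.** *Let (A) hold. There is a finitely supported probability measure $\mu_\eta$ on $W$, depending on the list and on $\eta$, such that*
$$\mu_\eta(Z_\eta(w))\ge\big(\eta/(125K)\big)^{4r}\quad\text{for all }w\in W.$$

*Proof.* Put $n:=2r+2\le4r$. For $u\in U$, let $f_i^u$ be the majorant from Lemma 1 for $\xi_i$ and the cell containing $u$. For an index set $R$, let $z^u(R)$ be the least point of the nonempty compact set
$$\{(\varphi',u')\in W\mid f^u_i(u')\le\varphi',\ i\in R\}.$$

We claim that $z^u(R)=z^u(B)$ for some $B\subset R$ with $|B|\le n$. Let $R\ne\emptyset$ and $z^u(R)=(\varphi_0,u_0)$. The convex sets $\{f_i^u<\varphi_0\}$, $i\in R$, have no common point. Neither do the convex sets $\{u'\prec u_0\mid f_i^u(u')\le\varphi_0\}$. By Helly's theorem, at most $r+1$ indices witness each fact. Their union is the required $B$.

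Let $R$ contain each index independently with probability $p:=\min\{1,4n/(\eta M)\}$. Define $\mu_\eta$ as the law of a uniformly chosen element of
$$\mathcal Z(R):=\{z^u(B)\mid u\in U,\ B\subset R,\ |B|\le n\}.$$
Any $m$ affine functions on $\mathbb R^r$ have at most $\sum_{j\le r}2^j\binom mj$ sign vectors. So each $B$ contributes at most $(8eK^2)^r$ points, and
$$|\mathcal Z(R)|\le(16e/\eta)^{n}(8eK^2)^r\quad\text{if }|R|\le4pM.\tag{3}$$

Now fix $w=(\varphi,u)$. Put $I:=\{i\mid\xi_i\in S(w)\}$, $R':=R\cap I$ and $z:=z^u(R')$. Then $z\preceq w$. Call $i\in I$ *violated* if $z^u(R'\cup\{i\})\ne z$. Since $f_i^u\ge\Phi(\cdot,\xi_i)$, the point $z$ succeeds at every unviolated entry of $I$.

The probability that $i$ is violated is $(1-p)/p$ times the probability that $i\in R'$ and deleting $i$ changes $z$. By the claim, at most $n$ deletions change $z$. Hence the expected number of violated indices is at most $n(1-p)/p$.

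By Markov's inequality, with probability at least $1/2$ we have $|R|\le4pM$ and at most $4n(1-p)/p$ violated indices. In that case $z\in Z_\eta(w)\cap\mathcal Z(R)$, and (3) gives the bound. Lemma 2 is proved.

*Example 1.* Condition (A) does not imply uniform convergence; a related construction appears in [17]. Let $U$ be the unit disc and let $X$ be uniform on $[0,1]$. Take distinct points $p_0,p_1,\dots$ on the circle with $p_j\to p_0$. Let $B_1,B_2,\dots$ enumerate the finite unions of rational subintervals of $[0,1]$. With a trivial follower, put
$$\Psi(u,y,x):=\operatorname{dist}\big(u,\operatorname{conv}(\{p_0\}\cup\{p_j\mid x\in B_j\})\big).$$
For $\varphi=0$ we have $\alpha^*=1$ and $P_0(p_j)=\mathbf P(B_j)$. For every sample, $U^{(N)}$ contains points with arbitrarily small $P_0$. Thus a selection rule, such as the lexicographic one, is needed.

## 4 Accuracy of the Sample Approximations

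Call $w\in W$ a *record* if $\mathbf P_N(S(z))<\mathbf P_N(S(w))$ for all $z\prec w$. The records are the least points of the compact sets $\{w\mid N\mathbf P_N(S(w))\ge\ell\}$, $\ell=0,\dots,N$. They are measurable functions of the sample, by [14, Theorem 14.37] applied to each coordinate in turn. The point $(\varphi_N,v_N)$ is a record.

For a fixed real $\varphi$, we may replace $\Psi$ by $-\infty$ where $\Psi\le\varphi$ and by $+\infty$ elsewhere. This preserves (A), gives $(-\infty,u)$ the success set $S(\varphi,u)$, and makes $(-\infty,u_N)$ a record. So Lemma 2 and the next lemma also apply at a fixed level, with $U$ in place of $W$.

Put $\Delta_N:=\mathbf P_N-\mathbf P$. The following proof uses symmetrization and chaining with measures [18]. For records, the one-sided approximation in Lemma 2 becomes two-sided.

**Lemma 3.** *Let (A) hold, $S^0\in\mathcal F$, $\delta\in(0,1]$, and $4r\ln(125K/\delta)\le H\le\delta N$. With probability at least $1-2e^{-H}$, every record $w$ with $\mathbf P_N(S(w)\triangle S^0)\le\delta$ satisfies*
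$$|\Delta_N(S(w))-\Delta_N(S^0)|\le700\sqrt{\delta H/N}.\tag{4}$$

*Proof.* Put $\lambda:=\delta N$ and fix $\xi_1,\dots,\xi_{2N}$. Independent fair coins assign one of $\xi_i,\xi_{N+i}$ to the sample and the other to a second sample. Let $\nu(E)$ and $\nu'(E)$ count the points of the two samples in $E$. For fixed $E$, Hoeffding's inequality gives $(\nu'-\nu)^2\le2L(\nu+\nu')$ with probability at least $1-2e^{-L}$. This implies
$$|\nu'(E)-\nu(E)|\le2L+2\sqrt{L\nu(E)}.\tag{5}$$

Let $J\ge0$ be the least integer with $2^JH\ge\lambda$. Put $\eta_j:=2^{-j}\delta$ for $1\le j\le J$ and $\eta_{J+1}:=4r/N$. Let $\mu_j:=\mu_{\eta_j}$ be the measures of Lemma 2 for the whole list. They do not depend on the coins. Let $\mu_0$ be the unit mass at a formal point $z_0$ with $S(z_0):=S^0$.

Call a pair $(z,z')$ *$j$-bad* if (5) with $L_j:=6(j+1)H$ fails for $S(z)\setminus S(z')$ or for $S(z')\setminus S(z)$. By Markov's inequality, outside an event of probability at most $\sum_j4e^{-(3j+2)H}\le e^{-H}$,
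$$(\mu_j\times\mu_{j+1})\{j\text{-bad pairs}\}\le e^{-(3j+4)H},\qquad 0\le j\le J.\tag{6}$$

Assume (6), and let $w$ be a record as in the statement. Put $Z_0:=\{z_0\}$ and $Z_j:=Z_{\eta_j}(w)$. Lemma 2 gives $\mu_j(Z_j)\ge e^{-(j+1)H}$. For $j=J+1$ this uses
$$4r\ln\frac{\lambda}{4r}\le4r\ln\frac H{4r}+4rJ\ln2\le(J+1)H.$$
Draw the points $z_j$ independently from $\mu_j$ conditioned on $Z_j$. The pair $(z_j,z_{j+1})$ is $j$-bad with probability at most $e^{-(j+1)H}$. These probabilities sum to less than one, so there is a chain with no bad link.

Since $w$ is a record, $z_{J+1}=w$. For the same reason, $\nu(S(z_j)\setminus S(w))\le\nu(S(w)\setminus S(z_j))$ for $j\ge1$. Thus $\nu(S(z_j)\triangle S(w))\le2^{2-j}\lambda$ for all $j$, and
$$\nu(S(z_j)\triangle S(z_{j+1}))\le6\cdot2^{-j}\lambda.$$
As $2^jH\le2\lambda$ for $j\le J$, the two bounds (5) for link $j$ sum to at most
$$4L_j+2\sqrt{12L_j2^{-j}\lambda}\le51(j+1)2^{-j/2}\sqrt{\lambda H}.$$
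Summing over the links, we obtain
$$|(\nu'-\nu)(S(w))-(\nu'-\nu)(S^0)|\le600\sqrt{\lambda H},\qquad \nu'(S(w)\triangle S^0)\le612\lambda.\tag{7}$$
The list was arbitrary. So for two independent samples, (7) holds for all the records in question with probability at least $1-e^{-H}$.

Suppose that such a record violates (4). Take the least one and put $\pi:=N\mathbf P(S(w)\triangle S^0)$. By Chebyshev's inequality, with conditional probability at least $1/2$, both $\nu'(S(w))-\nu'(S^0)$ and $\nu'(S(w)\triangle S^0)$ lie within $2\sqrt\pi$ of their means. Then (7) must fail. Otherwise its second part gives $\sqrt\pi\le27\sqrt\lambda$, and its first part then gives (4). Hence a violation has probability at most $2e^{-H}$. Lemma 3 is proved.

For $\tau\in[0,1]$ and $\epsilon,\beta\in(0,1)$, put
$$\mathcal N:=\frac{\tau+\epsilon}{\epsilon^2}\left(r\ln\frac{2K}{\tau+\epsilon}+\ln\frac1\beta\right).$$

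**Theorem 1.** *There is an absolute constant $C_0$ such that, under (A) and for $N\ge C_0\mathcal N$, each of the following holds with probability at least $1-\beta$.*

1. *If $\varphi\in\mathbb R$ and $\alpha^*(\varphi)\ge1-\tau$, then $|\alpha_N-\alpha^*|\le\epsilon$ and $P_\varphi(u_N)\ge\alpha^*-\epsilon$.*
2. *If $\alpha\ge1-\tau$ and $\epsilon<\alpha\le1-\epsilon$, then*
$$\varphi^*(\alpha-\epsilon)\le\varphi_{\alpha-\epsilon}(v_N)\le\varphi_N\le\varphi^*(\alpha+\epsilon).$$

*Proof.* Apply Lemma 3 with $S^0=\mathcal X$, $\delta=\min\{1,\tau+\epsilon\}$ and $H=4r\ln(125K/\delta)+\ln(4/\beta)$. For large $C_0$, with probability at least $1-\beta/2$, every record with $\mathbf P_N(S(w))\ge1-\delta$ satisfies $|\Delta_N(S(w))|\le\epsilon/2$.

By Bernstein's inequality, a fixed set $S$ with $\mathbf P(S)\ge1-\tau$ satisfies $\Delta_N(S)\ge-\epsilon/2$ with probability at least $1-\beta/2$.

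For assertion 1, take $S=S(\varphi,u)$ with $u\in U^*$. Then $\alpha_N\ge\alpha^*-\epsilon/2$, and so $\alpha^*\ge P_\varphi(u_N)\ge\alpha_N-\epsilon/2$.

For assertion 2, take the success set of an optimal pair for the level $\alpha+\epsilon$. This gives the last inequality. The estimate for the record $(\varphi_N,v_N)$ gives the middle one, and the first holds by definition. Theorem 1 is proved.

The lower bound combines standard testing inequalities [19] with bit extraction [20], carried out here by the follower.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $r\ge1$, $k,s\ge4$, $\tau+8\epsilon\le1/4$ and $\beta\le1/8$. Then there is a problem of these dimensions satisfying (A) on which $N\ge c_0\mathcal N$ observations are needed by any rule $\hat u$ that achieves $P_0(\hat u)\ge\alpha^*(0)-\epsilon$, with probability at least $1-\beta$, for every distribution with $\alpha^*(0)=1-\tau$.*

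*Proof.* We work at the level $0$. In a *$(d,G)$-problem*, $\mathcal X$ consists of the pairs $(i,g)$ with $1\le i\le d$, $1\le g\le G$, and a point $x_0$ where $\Phi=0$. We require two properties:

- Every $u$ fails at some $(i,g)$ for each $i$.
- For every $\theta\in\{1,\dots,G\}^d$, some $u$ fails exactly at the pairs $(i,\theta_i)$.

*A bound for $(d,G)$-problems.* Let $G\ge2$ and $G(\tau+8\epsilon)\le1/2$. Let $\mathbf P_*$ give each pair mass $(\tau+8\epsilon)/d$, with the rest at $x_0$. Obtain $\mathbf P_\theta$ by moving mass $8\epsilon/d$ from each $(i,\theta_i)$ to $x_0$. Under $\mathbf P_\theta$ we have $\alpha^*(0)=1-\tau$.

Let $\hat\theta_i$ be the least $g$ such that $\hat u$ fails at $(i,g)$. Let $E_\theta$ be the event that $\hat\theta$ and $\theta$ differ in at most $d/8$ places. The guarantee implies $\mathbf P_\theta^N(E_\theta)\ge1-\beta$.

Put $\omega:=64\epsilon^2/(\tau+8\epsilon)\le1/4$. If $\theta$ and $\theta'$ differ everywhere, then $E_\theta\cap E_{\theta'}=\emptyset$, and the Hellinger affinity of $\mathbf P_\theta$ and $\mathbf P_{\theta'}$ is at least $1-\omega$. Le Cam's inequality gives $2\beta\ge\frac12(1-\omega)^{2N}$. Hence $\omega N\ge\frac1{12}\ln(1/\beta)$.

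Also $\chi^2(\mathbf P_\theta\|\mathbf P_*)\le2\omega$, so the Cauchy–Schwarz inequality gives $(7/8)^2\le e^{2\omega N}\mathbf P_*^N(E_\theta)$. Average over $\theta$ and apply Markov's inequality to $G$ raised to the number of agreements. This bounds the average of $\mathbf P_*^N(E_\theta)$ by $(2-1/G)^dG^{-7d/8}\le G^{-d/4}$. The two estimates together give
$$32\,\omega N\ge d\ln G+\ln(1/\beta).\tag{8}$$

We now construct two such problems. Unused variables get cost one, and unused constraints are $0\ge0$.

*First construction.* Let $G=\lfloor1/(2\tau+16\epsilon)\rfloor$ and $U=[1,G]^r$. At $(i,g)$, the follower minimizes $y$ subject to $y\ge\pm(u_i-g)$, and $\Psi=1-y$. This is an $(r,G)$-problem with $G^6\ge1/(\tau+\epsilon)$.

*Second construction.* Put $\operatorname{saw}(t):=\operatorname{dist}(t,2\mathbb Z)$,
$$p:=\lfloor\min\{k,s\}/4\rfloor,\qquad q:=\lfloor\max\{k,s\}/(2p)\rfloor\ge2.$$
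Then $\ln K\le\min\{k,s\}\ln(2eq)\le32p\ln q$. For $t\in[0,1]$, either of two linear programs computes $\operatorname{saw}(qt)$ as a linear function of its unique solution.

- If $k\ge s$, write $\operatorname{saw}(qt)=F_1(t)-F_2(t)$, where $F_1,F_2$ are nonnegative convex functions with at most $q$ affine pieces each. Minimize $y_1+y_2$ subject to $y_l\ge F_l(t)$. The output is $y_1-y_2$.
- If $k<s$, minimize $\sum_{l=0}^ql^2y_l$ subject to $y\ge0$, $\sum y_l=1$ and $\sum ly_l=qt$. The output is the sum of $y_l$ over odd $l$.

Chain $p$ copies, feeding each output to the next copy. This uses at most $k$ inequalities and $s$ variables. Lexicographic minimization of the $p$ objectives selects a unique vertex, with output $\operatorname{saw}(q^pt)$. The edge directions of the feasible polyhedron lie in a finite set independent of $t$. Therefore, for small $\zeta>0$, weighting the objectives by $1,\zeta,\dots,\zeta^{p-1}$ gives the same unique solution for all $t$.

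Let $U=[0,2]^r$ and $m:=\lfloor\log_4(2q^p)\rfloor$. For $i\le r$ and $0\le j<m$, introduce two realizations with input $t=4^ju_i/q^p$. Their losses are $\operatorname{saw}(4^ju_i)-1/3$ and $2/3-\operatorname{saw}(4^ju_i)$, and at least one of these is positive. The points $u_i=\sum_je_j4^{-j}$, $e_j\in\{0,1\}$, realize every pattern with exactly one positive loss for each $j$. This is an $(rm,2)$-problem, and $m$ is at least a constant times $\ln K$.

Applying (8) to the better of the two problems proves Theorem 2.

The lower bound also covers the quantile criterion. For $\alpha=1-\tau-\epsilon/2$ and the distributions above, $\varphi_{\alpha-\epsilon/2}(\hat u)\le\varphi^*(\alpha+\epsilon/2)$ implies $P_0(\hat u)\ge1-\tau-\epsilon$.

## 5 Convergence of the Sample Approximations

A *mixed strategy* is a Borel probability measure $\mu$ on $U$. Define
$$\gamma(\varphi):=\sup_\mu\ \operatorname*{ess\,inf}_{x}\ \mu\{u\mid\Phi(u,x)\le\varphi\},$$
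$$\varphi^\circ:=\inf\{\varphi\mid\gamma(\varphi)\ge\alpha\},\qquad \bar\varphi:=\min\{\varphi^+,\varphi^\circ\}.$$
Thus $\varphi^\circ$ is the loss level that a randomizing leader can secure with probability $\alpha$ against almost every realization.

**Lemma 4.** *Let $\Phi$ be a normal integrand. Then the supremum defining $\gamma$ is attained, and*
$$\gamma(\varphi)=\inf_{\mathbf Q}\max_{u\in U}\mathbf Q(S(\varphi,u)),\tag{9}$$
*where $\mathbf Q$ ranges over the distributions with a bounded density with respect to $\mathbf P$. Moreover, $\gamma(\varphi^\circ)\ge\alpha$ and $\varphi^\circ\ge\varphi^*$.*

*Proof.* The function $\int\mathbf Q(S(\varphi,u))\,\mu(du)$ is affine in each of $\mu$ and $\mathbf Q$. It is upper semicontinuous in $\mu$ on the weakly compact convex set of mixed strategies. By Fan's minimax theorem [21], the maximum over $\mu$ and the infimum over $\mathbf Q$ commute. Together with Fubini's theorem, this gives (9) and attainment.

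By (9), $\gamma$ is an infimum of upper semicontinuous functions of $\varphi$, so $\gamma(\varphi^\circ)\ge\alpha$. Taking $\mathbf Q=\mathbf P$ gives $\gamma\le\alpha^*$, and hence $\varphi^\circ\ge\varphi^*$. Lemma 4 is proved.

**Theorem 3.** *Let $\Phi$ be a normal integrand.*

1. *Almost surely, $\liminf\varphi_N=\varphi^*$ and $\limsup\varphi_N\le\bar\varphi$. If $\bar\varphi=\varphi^*$, then also $D(V^{(N)},V^*)\to0$ a.s.*
2. *For $\varphi\in(\varphi^*,\bar\varphi)$, we have $\mathbf P'\{\varphi_N\le\varphi\}\to1$ if and only if*
$$\sqrt N\,\big(\mathbf E\alpha_N(\varphi)-\alpha^*(\varphi)\big)\to\infty.\tag{10}$$
*Consequently, $\varphi_N\to\varphi^*$ in probability if and only if (10) holds for all $\varphi\in(\varphi^*,\bar\varphi)$.*

*Proof.* By (1) and (2), $\varphi^*\le\liminf\varphi_N$ and $\limsup\varphi_N\le\varphi^+$ a.s. For $u\in V^*$, the random walk $N(P^{(N)}_{\varphi^*}(u)-\alpha)$ has bounded steps with nonnegative mean. It is therefore nonnegative infinitely often, so $\liminf\varphi_N=\varphi^*$.

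If $\mu$ attains $\gamma(\varphi^\circ)$, then a.s.
$$\alpha_N(\varphi^\circ)\ge\int P^{(N)}_{\varphi^\circ}(u)\,\mu(du)\ge\alpha.$$
Thus $\varphi_N\le\varphi^\circ$ for every $N$.

Suppose that $\bar\varphi=\varphi^*$. If the compact set $\{u\in U\mid\operatorname{dist}(u,V^*)\ge\delta\}$ is nonempty, the optimal quantile on it exceeds $\varphi^*$. The formula for the lower limit, applied to this set, shows that it eventually misses $V^{(N)}$. This proves assertion 1.

Now fix $\varphi\in(\varphi^*,\bar\varphi)$. Then $\alpha^*(\varphi)=\alpha$ and $\gamma(\varphi)<\alpha$. For a finite list of realizations, let
$$T:=\max_{u\in U}\sum_\nu\big(\chi_{S(\varphi,u)}(x^\nu)-\alpha\big),$$
where $\chi_S$ is the indicator of $S$. Its value on the sample is $T_N=N(\alpha_N-\alpha)$, and $\varphi_N\le\varphi$ means $T_N\ge0$. Changing one observation changes $T_N$ by at most one, so $\operatorname{Var}T_N\le N/2$ by the Efron–Stein inequality. Hence (10) implies $\mathbf P'\{T_N<0\}\to0$.

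Suppose that (10) fails. Then, for some $L>0$, we have $\mathbf E\alpha_N-\alpha\le L/\sqrt N$ for infinitely many $N$. We consider only these $N$. An empirical measure is the average of its leave-one-out versions, so $\mathbf E\alpha_N$ is nonincreasing. Thus
$$\mathbf ET_{N'}\le2L\sqrt N\quad\text{for }N\le N'\le2N.\tag{11}$$

By Lemma 4, there are $\eta>0$ and a distribution $\mathbf Q$ with density $h\le\bar h$ such that $\max_u\mathbf Q(S(\varphi,u))=\alpha-2\eta$. Put $t:=(2L+3)/\eta$. In a sample of size $2N$, replace each observation independently, with probability $t/\sqrt N$, by a fresh draw from $\mathbf Q$. The number $m$ of replacements lies in $[t\sqrt N,N]$ with probability tending to one. Given such an $m$:

- On the retained observations, $T\le(2L+2)\sqrt N$ with probability at least $3/4$, by (11) and Chebyshev's inequality.
- On the new observations, $T\le-\eta m\le-(2L+3)\sqrt N$ with probability tending to one, by (2) applied to $\mathbf Q$.

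The value of $T$ on the whole list is at most the sum of these two values. So it is negative with probability at least $1/2$ for large $N$.

A modified observation has density $1+t(h-1)/\sqrt N$, whose second moment is at most $1+t^2\bar h/N$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le e^{2t^2\bar h}\,\mathbf P'\{T_{2N}<0\}.$$
Hence $\mathbf P'\{\varphi_N\le\varphi\}$ does not tend to one. The last statement of assertion 2 now follows from assertion 1. Theorem 3 is proved.

To exclude (10), we need a bias of order $N^{-1/2}$. A bound with an extra factor $\sqrt{\ln N}$ would not suffice, which is why Lemma 3 uses chaining.

**Theorem 4.** *Let (A) or (B) hold. Then a.s.*
$$\liminf_{N\to\infty}\varphi_N=\varphi^*,\qquad \limsup_{N\to\infty}\varphi_N=\min\{\varphi^+,\varphi^\circ\}.$$
*The following statements are equivalent.*

1. *$\varphi_N\to\varphi^*$ a.s.*
2. *$\varphi_N\to\varphi^*$ in probability.*
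3. *Either $\varphi^+=\varphi^*$, or some mixed strategy satisfies $\mu\{u\mid\Phi(u,x)\le\varphi^*\}\ge\alpha$ for almost all $x$.*

*Proof.* We first show that $\mathbf E\alpha_N(\varphi)-\alpha^*(\varphi)=O(N^{-1/2})$ for every real $\varphi$.

Under (A), Theorem 1 with $\tau=1$ gives $\mathbf P'\{\alpha_N-\alpha^*>\epsilon\}\le(2K)^re^{-N\epsilon^2/(2C_0)}$. Integrating over $\epsilon$ gives the bound.

Under (B), the relation $\Phi\le\varphi$ is semialgebraic in $u$ and the coefficients, by the Tarski–Seidenberg theorem. The sections of a semialgebraic set form a Vapnik–Chervonenkis class [22]. For such a class, $\mathbf E\sup_u|\Delta_N(S(\varphi,u))|=O(N^{-1/2})$ [23, Theorems 2.6.4 and 2.14.1].

Thus (10) fails for every $\varphi\in(\varphi^*,\bar\varphi)$. By Theorem 3, $\limsup\mathbf P'\{\varphi_N>\varphi\}>0$. The event that $\varphi_N>\varphi$ infinitely often therefore has positive probability. By the Hewitt–Savage law it has probability one. Letting $\varphi\uparrow\bar\varphi$ gives the upper limit. Each of the three statements is then equivalent to $\bar\varphi=\varphi^*$, the third by Lemma 4. Theorem 4 is proved.

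*Example 2.* Let the follower minimize $y$ subject to $y\ge\pm(u-x)$, and let $\Psi=y$. Take $X$ uniform on $[0,1]\cup[3,4]$, $\alpha=1/2$ and $U=[0,a]$ with $2\le a\le7/2$. Then $\varphi^*=1/2$ and $\varphi^+=3/2$, so the condition of [1] fails.

Below the level $4-a$, all strategies fail near $x=4$. At that level, the equal mixture of $1/2$ and $a$ succeeds with probability at least $1/2$ at every realization. Hence $\varphi^\circ=4-a$, and $\limsup\varphi_N=\min\{3/2,4-a\}$ a.s. The approximations converge exactly when $a=7/2$.

## 6 Rate of Convergence

Fix $\varphi\in\mathbb R$ and write $S(u):=S(\varphi,u)$. For $u\in U^*$, put $g_u:=\chi_{S(u)}-\alpha^*$. Let $\mathbb G$ be a separable centered Gaussian process on $U^*$ with covariance $\mathbf E g_ug_{u'}$.

Let $\rho$ be the distance in $L^2(\mathbf P)$ from zero to $\operatorname{conv}\{g_u\mid u\in U^*\}$. It is the infimum, over finite mixtures of optimal strategies, of the standard deviation of the conditional success probability given $X$. Put $a_N:=\sqrt{2\ln\ln N/N}$.

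**Theorem 5.** *Let (A) hold. Then, for every distribution of $X$:*

1. *$\sqrt N(\alpha_N-\alpha^*)$ converges in distribution to $\sup_{u\in U^*}\mathbb G(u)$, and $\sqrt N(\alpha^*-P_\varphi(u_N))\to0$ in probability.*
2. *Almost surely,*
$$\limsup_{N\to\infty}\frac{\alpha_N-\alpha^*}{a_N}=\sqrt{\alpha^*(1-\alpha^*)},\qquad \liminf_{N\to\infty}\frac{\alpha_N-\alpha^*}{a_N}=-\rho.$$

*Proof.* Fix $\delta\in(0,1)$. As a ball shrinks to its center $u$, the union of the sets $S(u')$ over the ball decreases to $S(u)$, because $\Phi$ is lsc. So we can choose finitely many points $u^i\in U^*$ and sets $O_i$, each the intersection of $U$ with a closed ball about $u^i$, with two properties. The relative interiors of the $O_i$ cover $U^*$, and
$$\mathbf P(E_i)<\delta/4,\qquad E_i:=\bigcup_{u\in O_i}S(u)\setminus S(u^i).$$
By (2), a.s. $U^{(N)}\subset\bigcup_iO_i$ for large $N$. For any distribution $\mathbf Q$,
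$$u\in O_i,\quad \mathbf Q(S(u))\ge\mathbf Q(S(u^i))\quad\Longrightarrow\quad\mathbf Q(S(u)\triangle S(u^i))\le2\mathbf Q(E_i).\tag{12}$$

*Assertion 1.* Equip $U^*$ with the pseudometric $\mathbf P(S(u)\triangle S(u'))$. Let $F\subset U^*$ be a finite set with pairwise distances greater than $\delta/4$. We bound its size.

By (2), there is a sample on which the empirical distances also exceed $\delta/4$ and $P_\varphi^{(N)}\ge\alpha_N-\delta/16$ on $F$. For this sample and $u\in F$, every point of $Z_{\delta/32}(u)$ is within empirical distance $\delta/8$ of $u$. These sets are therefore disjoint, and Lemma 2 gives
$$|F|\le(4000K/\delta)^{4r}.\tag{13}$$

Take $F$ maximal. By (12) and the law of large numbers, a.s. for large $N$ the point $u_N$ is within empirical distance $\delta$ of some $u\in F$. Apply Lemma 3 to each $S^0=S(u)$, $u\in F$, with $H=8r\ln(4000K/\delta)$. By (13), with probability at least $1-\delta-o(1)$,
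$$\Big[\alpha_N-\max_{u\in F}P^{(N)}_\varphi(u)\Big]+\big[\alpha^*-P_\varphi(u_N)\big]\le700\sqrt{\delta H/N}.$$
Both brackets are nonnegative, and $\delta H\to0$ as $\delta\to0$.

For fixed $F$, the central limit theorem shows that $\sqrt N(\max_FP_\varphi^{(N)}-\alpha^*)$ converges in distribution to $\max_F\mathbb G$. By (13) and Dudley's entropy theorem [18], $\mathbb G$ has bounded uniformly continuous paths. Thus $\max_F\mathbb G\to\sup_{U^*}\mathbb G$ as $\delta\to0$, and assertion 1 follows.

*Assertion 2.* Fix $i$ and put
$$Y_N:=\max_{u\in O_i}P_\varphi^{(N)}(u)-P_\varphi^{(N)}(u^i)\in[0,1],\qquad t_N:=700\sqrt\delta\,a_N.$$
By Hoeffding's inequality, $\mathbf P_N(E_i)\le\delta/2$ except with probability $e^{-N\delta^2/8}$. Apply (12) and Lemma 3 to the problem on $O_i$, with $S^0=S(u^i)$. Since $u^i$ is optimal, for large $N$ and $t_N\le t\le700\delta$ we obtain
$$\mathbf P'\{Y_N>t\}\le2e^{-Nt^2/(700^2\delta)}+e^{-N\delta^2/8}.$$
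Integration gives $\mathbf E(Y_N-t_N)_+\le t_N(\ln N)^{-2}$ for large $N$.

The variable $Y_{N+1}$ is at most the average of its leave-one-out versions. So $(Y_N)$ is a reverse submartingale for the exchangeable filtration, and Doob's inequality gives
$$\mathbf P'\Big\{\sup_{m\ge N}Y_m>2t_N\Big\}\le(\ln N)^{-2}.$$
Apply the Borel–Cantelli lemma along $N=2^j$, for each $i$. Almost surely, for large $N$,
$$0\le\alpha_N-\alpha^*-\max_i\Delta_N(S(u^i))\le2000\sqrt\delta\,a_N.\tag{14}$$

By the finite-dimensional law of the iterated logarithm [18, Ch. 8], the vectors $(\Delta_N(S(u^i))/a_N)_i$ are a.s. bounded, with cluster set $\{(\mathbf Eg_{u^i}h)_i\mid\|h\|_2\le1\}$. Their largest coordinate therefore has upper limit $\sqrt{\alpha^*(1-\alpha^*)}$ and lower limit
$$\min_{\|h\|_2\le1}\max_i\mathbf Eg_{u^i}h=-\operatorname{dist}\big(0,\operatorname{conv}\{g_{u^i}\}\big).$$
The equality is the minimax theorem. By (12), every $g_u$ is within $\sqrt\delta$ of some $g_{u^i}$. So the distance on the right differs from $\rho$ by at most $\sqrt\delta$. Letting $\delta\to0$ along a sequence in (14) proves Theorem 5.

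*Example 3.* The restriction on the matrix in (A) cannot be dropped. Let $U=[1,2]$, and let the follower minimize $y$ subject to $uy\ge1$, so that $y=1/u$. Let $X$ be uniform on $[0,1]$.

For each $j\ge2$, divide $I_j:=[0,(1+j^{-1/4})/2]$ into $2j$ equal closed intervals and form all unions of $j$ of them. List these unions as $S_1,S_2,\dots$, and put $S_0:=[0,1/2]$, $t_0:=1$ and $t_i:=1+1/i$. The set $F(x):=\{t_i\mid x\in S_i\}$ is closed, because it is finite for $x>1/2$ and contains $t_0$ otherwise.

Let $\Psi=0$ on $\operatorname{conv}\{(t,1/t)\mid t\in F(x)\}$ and $\Psi=1$ elsewhere. The hypotheses of [1, Corollary 1] hold. So does (A), except that $A=u$. By strict convexity of $1/t$, $\Phi(u,x)=0$ exactly when $u\in F(x)$.

We have $\alpha^*(0)=1/2$, and all strategies fail outside $I_2$. So for $\alpha=1/2$ we get $\varphi^*=0$ and $\varphi^+=\varphi^\circ=1$. However, a.s. for large $N$,
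$$\alpha_N(0)\ge\mathbf P_N(I_N)\ge\tfrac12+\tfrac14N^{-1/4},$$
and hence $\varphi_N=0$. The conclusions of Theorems 1, 4 and 5 all fail. Here the approximations converge through condition (10).

## 7 Conclusion

For any normal integrand, convergence in probability of the sample optimal quantile has been characterized by regularity, mixed strategies and the bias of the sample optimal probability. In classes (A) and (B) the bias is too small to produce convergence, which gives an explicit criterion for almost sure convergence and the exact upper limit. In class (A) we also obtained exact asymptotics for the probabilistic criterion and a sufficient sample size for both criteria. The numerical constants were not optimized. A criterion for almost sure convergence that covers all normal integrands remains open.
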